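# Multimarginal Partial Optimal Transport without Mass Splitting: Guarantees Independent of the Number of Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal plans between three or more point clouds may split points, so they need not say which points correspond and which are outliers. We bound the price of forbidding this in multimarginal partial optimal transport (MPOT), for the barycentric cost of order $p\ge1$ on an arbitrary metric space. When discarded mass is penalized, we prove that some plan made of disjoint tuples is within a factor $6^p$ of the linear programming optimum. This holds for every penalty, every number of marginals and every number of points. When the transported mass is prescribed, discarding $1+\varepsilon$ times as many outliers gives a factor $O(p+\log(1/\varepsilon))$ on the Wasserstein scale. With no extra outliers, a single nested sequence of plans achieves this factor at all but an $\varepsilon$ fraction of the masses. For the bottleneck cost we obtain a constant at every mass. All these plans are computed in time polynomial in the number of marginals. The main tool is a way of moving mass along alternating paths that serves all marginals at once.

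## 1 Introduction

Partial optimal transport [8] compares measures while leaving part of their mass behind, which makes it suitable for data with outliers. Between two clouds of unit masses it has two useful properties. An optimal plan of integer mass can be taken to be a matching, and the matched points can be taken to form nested sets as the mass grows. One computation therefore gives correspondences and ranks the points from inliers to outliers. See [4] for recent algorithms of this kind.

Kitagawa and Pass [15] extended the problem to $m$ marginals and showed that it computes partial barycenters. Le, Nguyen, Nguyen, Pham and Ho [17] reduced discrete MPOT to balanced multimarginal transport by adding dummy points. Combined with first-order solvers, for which the best bound in [5] is $\widetilde O(m^2n^m/\varepsilon)$, such reductions return fractional plans in time exponential in $m$.

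Both properties of the two-marginal problem fail for $m\ge3$. Optimal active sets need not be nested [15], and every optimal plan may have to split a point [13]. Plans without splitting, called *Monge plans*, are what is needed to match several views of a scene, or to form groups with one member of each population, as in fair clustering [7, 9]. Optimizing over them is NP-hard already for three marginals and metric costs [11]. For many marginals even the fractional barycenter problem is NP-hard [2].

We ask how much is lost by insisting on a Monge plan. In the balanced case, the averaging argument behind the hub heuristics of Bandelt, Crama and Spieksma [6] gives a constant: one cloud is matched separately to each of the others. This argument breaks down in the partial case, because the separate matchings disagree about the outliers. For general costs, the best possible guarantee keeps only a $1/(m-1)$ fraction of the mass [14]. We know of no earlier bound for the partial problem that is independent of $m$.

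**Contribution.** We compare Monge plans with fractional plans in both standard forms of partial transport.

1. In the penalized form, the optimal values always agree within a factor $6^p$, and within $18$ for the squared Euclidean cost (Theorem 1).
2. In the form with prescribed mass, they agree within a constant if the number of outliers may grow by a factor $1+\varepsilon$. Without this allowance they agree within a constant at most masses, along one nested sequence of plans (Theorem 2).
3. For the bottleneck cost they agree within a constant at every mass (Theorem 3).

One case remains open. For finite $p$ and a worst-case mass that must be met exactly, our bound is logarithmic in the smaller of the numbers of inliers and outliers. We do not obtain a constant there.

Our insertion and deletion arguments follow the analyses of local search for facility location by Korupolu, Plaxton and Rajaraman [16], and of the reverse greedy algorithm for $k$-median by Chrobak, Kenyon and Young [10]. In those problems each client is served on its own. The new ingredient, Lemma 1, shows that their inequalities survive when each client is replaced by an entire transport problem. The proof of Theorem 3 borrows the shifting technique of capacitated $k$-center rounding [3, 12].

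**Organization.** Section 2 sets up the problems and recalls the balanced case. Section 3 states the results and the algorithm. Section 4 gives two illustrations, and Section 5 concludes. Complete proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\log_+x=\max\{\log x,0\}$. All measures are nonnegative and finitely supported. The total mass of $\mu$ is $|\mu|$, its weight at $x$ is $\mu(x)$, and $\mu\le\nu$ is meant pointwise. A *configuration* is a measure with integer weights. The $k$-th marginal of a tensor $X$ is $c_k(X)$.

## 2 Preliminary

### 2.1 Multimarginal Partial Optimal Transport

Let $(\mathcal X,d)$ be a metric space and let $p\ge1$. We are given clouds $P_k=\sum_{i=1}^{n_k}\delta_{x_{k,i}}$ for $k\in[m]$, in which points may repeat, and weights $\lambda_k>0$ with sum one. We call the $x_{k,i}$ the *data points*, and put
$$n=\max_k n_k,\qquad N=\min_k n_k,\qquad \bar n=\sum_k\lambda_kn_k .$$
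A tuple $v\in[n_1]\times\dots\times[n_m]$ has the barycentric cost
$$C_v=\inf_{z\in\mathcal X}\sum_{k}\lambda_k\,d(z,x_{k,v_k})^p. \tag{1}$$
For real $t\in[0,N]$, the MPOT problem is
$$K(t)=\min_{X\in\Pi^t}\langle C,X\rangle,\qquad \Pi^t=\Big\{X\ge0:\ c_k(X)\le\mathbf 1\ \ \forall k,\ \ \sum_vX_v=t\Big\}.$$
For an integer $s\in[0,N]$, let $M(s)$ be the minimum over the plans in $\Pi^s$ with entries in $\{0,1\}$. These are the Monge plans, and each consists of $s$ disjoint tuples. Both $K$ and $M$ are nondecreasing, and $K(s)\le M(s)$.

In the penalized form [8, 18], each unit of mass left in $P_k$ is charged $\theta\lambda_k$, where $\theta\ge0$. The two optimal values are
$$K_\theta=\min_{t\in[0,N]}\big\{K(t)+\theta(\bar n-t)\big\},\qquad M_\theta=\min_{s\in\{0,\dots,N\}}\big\{M(s)+\theta(\bar n-s)\big\}.$$
Optimal plans for $K_\theta$, and for $K(t)$ with integer $t$, can be chosen at vertices of polytopes with integer data. We always choose them so, which makes them rational.

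### 2.2 Partial Barycenters

For $|\mu|\le|P|$, let $T(\mu,P)$ be the least cost, under $d^p$, of transporting all of $\mu$ onto a measure dominated by $P$. For $|\mu|\le N$ define
$$F(\mu)=\sum_k\lambda_kT(\mu,P_k),\qquad \Phi(\mu)=F(\mu)^{1/p}.$$
The function $F$ is nondecreasing in $\mu$.

Gluing the $m$ optimal transports along $\mu$ gives a plan of mass $|\mu|$. If $\mu$ is a configuration $Z$, these transports can be taken to be matchings, and the glued plan is a Monge plan. Hence
$$K(|\mu|)\le F(\mu),\qquad M(|Z|)\le F(Z). \tag{2}$$

Conversely, let $X\in\Pi^t$, and let $\nu_h\le P_h$ be its $h$-th marginal, viewed as a measure on $\mathcal X$. The inequality $d(x,x')^p\le2^{p-1}(d(x,z)^p+d(z,x')^p)$ gives
$$\sum_h\lambda_hF(\nu_h)\le\sum_vX_v\sum_{h,k}\lambda_h\lambda_k\,d(x_{h,v_h},x_{k,v_k})^p\le2^p\langle C,X\rangle. \tag{3}$$
For $p=2$ in a Hilbert space, the variance identity replaces $2^p$ by $2$.

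### 2.3 The Balanced Case

When nothing is discarded, $\nu_h=P_h$ is already a configuration. Then (2) and (3) give the hub bound.

**Proposition 1** (cf. [6, 7]). *If $n_1=\dots=n_m=s$, then $M(s)\le\min_hF(P_h)\le2^pK(s)$.*

The extended cost tensors of [17] are not of the form (1), so this bound does not transfer to the partial problem through their reductions.

## 3 Equivalence of Monge and Fractional Partial Transport

### 3.1 The Three-Marginal Case

A small example shows that some loss is unavoidable.

**Example 1.** Take six points $x_{k,b}$, with $k\in[3]$ and $b\in\{0,1\}$. Add four points $z_u$, one for each $u\in\{0,1\}^3$ of even weight. Join $z_u$ to $x_{1,u_1},x_{2,u_2},x_{3,u_3}$ by unit edges, and use the graph metric with $p=1$ and $\lambda_k=1/3$.

Even tuples cost $1$ and odd tuples cost $4/3$. Putting mass $1/2$ on each even tuple shows that $K(2)=2$. Two disjoint tuples have opposite parities, so $M(2)=7/3$.

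If the costs $1$ and $4/3$ are replaced by $0$ and $1$, the ratio becomes infinite. Any general bound must therefore use the triangle inequality. With three marginals, one can link the clouds in a chain and solve a minimum-cost flow problem. With $m$ marginals, the same method applies the triangle inequality up to $m-1$ times.

We instead build the barycenter $Z$ one point at a time. The difficulty is to find a new point that all clouds can accept cheaply, although each cloud must rearrange its matching in its own way.

### 3.2 The First Equivalence

For a configuration $Z$ with $|Z|\le N$, put
$$J(Z)=F(Z)+\theta(\bar n-|Z|).$$
Call such a $Z$ *stable in $P_h$* if $Z\le P_h$ and no insertion or deletion of one point, subject to these two constraints, lowers $J$. Any minimizer of $J$ under these constraints is stable.

**Theorem 1.** *For every metric space, every $m$, every $p\ge1$ and every $\theta\ge0$,*
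$$K_\theta\le M_\theta\le6^pK_\theta .$$
*More precisely, if $Z_h$ is stable in $P_h$ for each $h$, then $\sum_h\lambda_hJ(Z_h)\le6^pK_\theta$. For $p=2$ in a Hilbert space, $6^p$ can be replaced by $18$.*

**Remark 1.** Every tuple of the resulting plan contains a point of every cloud. This includes clouds of arbitrarily small weight, whose capacity constraints are respected exactly.

Theorems 1 and 2 both rest on the following lemma.

**Lemma 1 (Simultaneous exchange).** *Let $Z$ be a configuration and $\nu$ a measure with rational weights, both of mass at most $N$.*

*(a) If $|\nu|>|Z|$, there is a point $x$ with $\nu(x)>Z(x)$ such that*
$$F(Z+\delta_x)-F(Z)\le\frac{\big(\Phi(Z)+2\Phi(\nu)\big)^p-F(Z)}{|\nu|-|Z|}.$$

*(b) With $y=(Z-\nu)_+$,*
$$F(Z)-F(\nu)\le\sum_{x:\,y(x)>0}y(x)\,\big[F(Z)-F(Z-\delta_x)\big].$$

For (a), we transport $Z$ optimally into $\nu$ and consider the part $\rho$ of $\nu$ that is left over. This measure does not depend on $k$. Each cloud makes room for $\rho$ by moving mass along its own alternating paths, and the optimality of the transport into $\nu$ bounds the cost of these moves. The proof is in Appendix C.1.

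*Proof sketch of Theorem 1.* Let $\nu_h$ be the $h$-th marginal of an optimal plan, whose mass is $t$. Both $Z_h$ and $\nu_h$ lie below $P_h$, so $(Z_h-\nu_h)_+$ has mass at most $n_h-t$. No deletion gains more than $\theta$, so Lemma 1(b) gives $F(Z_h)\le F(\nu_h)+\theta(n_h-t)$. No insertion costs less than $\theta$, so Lemma 1(a) bounds the penalty $\theta(t-|Z_h|)$. We then average over $h$ using (3). The details are in Appendix A. ∎

### 3.3 The Second Equivalence

We now prescribe the mass $s$. The quantity $\bar n-s$ is the average number of outliers per cloud.

**Theorem 2.** *(a) For all integers $0\le e\le s\le N$,*
$$M(s-e)^{1/p}\le100\Big(p+\log_+\frac{\min\{s,\ \bar n-s\}}{e+1}\Big)K(s)^{1/p}.$$

*(b) There are Monge plans $X_1,\dots,X_N$, with $X_s$ of mass $s$, such that the points used in each cloud form an increasing sequence of sets, and the following holds. For every $S\in[N]$ and every $\delta\in(0,1)$, all but at most $2\delta S$ of the masses $s\in[S]$ satisfy*
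$$\langle C,X_s\rangle^{1/p}\le140\big(p+\log(1/\delta)\big)K(s)^{1/p}.$$

*Proof sketch.* We repeatedly insert the data point that increases $F$ the least. By Lemma 1(a), the $u$-th insertion increases $\Phi$ by roughly $K(t)^{1/p}/(t-u+1)$ at most, where $t\ge u$ can be chosen freely. For (a), we take $t=s$ and start either from the empty configuration or from one given by Theorem 1. For (b), we choose $t$ separately for each insertion. The resulting sum is large only if $s$ is close to a mass at which $K^{1/p}$ crosses a power of two. The details are in Appendix B. ∎

**Example 2.** Suppose that each cloud has $n$ points and that $z$ of them may be discarded. Taking $e=\lfloor\varepsilon\min\{n-z,z\}\rfloor$ in (a) gives a Monge plan that discards at most $(1+\varepsilon)z$ points per cloud. On the Wasserstein scale, its cost is within $O(p+\log(1/\varepsilon))$ of the fractional optimum with $z$ outliers. Taking $e=0$ gives exactly $z$ outliers and a factor $O(p+\log_+z)$.

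**Remark 2.** The mass can also be met exactly, within a factor $O(p)$ on the Wasserstein scale, if each point may belong to two tuples. To see this, duplicate every point and apply (a) at mass $2s$ with $e=s$.

For the bottleneck cost no exception is needed. Let $D_v=\max_{k,l}d(x_{k,v_k},x_{l,v_l})$. Let $K_\infty(s)$ be the minimum of $\max\{D_v:X_v>0\}$ over $X\in\Pi^s$, and let $M_\infty(s)$ be the same minimum over Monge plans.

**Theorem 3.** *For every $s\in[N]$, we have $K_\infty(s)\le M_\infty(s)\le70\,K_\infty(s)$.*

The proof is in Appendix C.2.

### 3.4 Algorithmic Developments

The proofs of Theorems 1 and 2 use two routines. Neither forms the cost tensor.

> **Algorithm 1 (MongeMPOT)**
>
> **Search$(\theta,\gamma)$.** For each $h\in[m]$, start from $Z=0$. While some $Z'=Z\pm\delta_x$ with $0\le Z'\le P_h$ and $|Z'|\le N$ satisfies $J(Z')<(1-\gamma)J(Z)$, replace $Z$ by $Z'$. Return the best of the $m$ results.
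>
> **Grow$(Z,s)$.** While $|Z|<s$, insert a data point $x$ that minimizes $F(Z+\delta_x)$. While $|Z|>s$, delete any point.
>
> **Output.** Match $Z$ optimally into each cloud, and return one tuple for each point of $Z$.

**Proposition 2.** *Fix $p$. Suppose that $\theta$, the weights $\lambda_k$ and the values of $d^p$ between data points are given as rational numbers.*

1. *For $\eta\in(0,1)$, a Monge plan of penalized cost at most $6^pK_\theta/(1-\eta)$ can be found in time polynomial in $1/\eta$ and the input length.*
2. *The plans of Theorems 2(a) and 3 can be found in polynomial time.*
3. *The whole sequence of Theorem 2(b) can be found with $O(m^2n^3)$ arithmetic operations.*

The proof is in Appendix C.3.

## 4 Illustrations

Both illustrations use a metric space $V$ with $q\ge3$ points, the exponent $p=1$, and the $q$ equally weighted clouds $P_c=V\setminus\{c\}$ for $c\in V$.

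**Disagreement about outliers.** Let all distances equal one, and let $s=q-2$. The optimal partial matching of mass $s$ between a hub $P_h$ and another cloud $P_c$ discards the point $c$ from the hub. Every point of the hub is thus discarded by some matching, and gluing the matchings produces no complete tuple. Yet every set $Z\subset V$ of size $s$ has $F(Z)<1$.

**Relation to $k$-median.** For any metric on $V$ and any proper subset $Z\subset V$, the triangle inequality gives $T(Z,P_c)=d(c,V\setminus Z)$. So $qF(Z)$ is the $k$-median cost of the facilities $V\setminus Z$. In this special case, Lemma 1 reduces to the inequalities behind [10, 16]. The reverse greedy algorithm for $k$-median can lose a factor $\Omega(\log q/\log\log q)$ [10], so we expect that removing the logarithm from Theorem 2(a) needs a different algorithm.

## 5 Conclusion

For barycentric costs, forbidding mass splitting changes the value of penalized MPOT by at most a factor of six on the Wasserstein scale, however many marginals there are. With a prescribed mass, a constant factor holds after a small increase in the number of outliers, and also at most masses along one nested sequence. It remains open whether $M(s)\le c_pK(s)$ for every $s$, with $c_p$ depending only on $p$.

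---

# Supplement

Appendices A and B prove Theorems 1 and 2 from Lemma 1. Appendix C proves Lemma 1, Theorem 3 and Proposition 2. We use the standard integrality, decomposition and optimality properties of minimum-cost flows [1].

## A Proof of Theorem 1

We prove a slightly stronger statement, which also covers the routine Search. Let $\gamma\ge0$. For each $h$, let $Z_h\le P_h$ be a configuration of mass at most $N$ such that no admissible insertion or deletion lowers $J$ by more than $\gamma J(Z_h)$. We show that
$$\big(1-(3^p+1)\gamma n\big)\sum_h\lambda_hJ(Z_h)\le6^pK_\theta. \tag{4}$$

Fix a rational optimal plan for $K_\theta$, with mass $t$ and marginals $\nu_h$. Fix $h$, and write
$$Z=Z_h,\qquad a=\Phi(Z),\qquad b=\Phi(\nu_h),\qquad G=b^p+\theta(n_h-t)+\gamma nJ(Z).$$

**Step 1: We prove that $a^p\le G$.** Every deletion satisfies $F(Z)-F(Z-\delta_x)\le\theta+\gamma J(Z)$. Since $Z\le P_h$ and $\nu_h\le P_h$, we have $(Z-\nu_h)_+\le P_h-\nu_h$. The latter measure has mass $n_h-t\le n$. Lemma 1(b) therefore gives
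$$a^p-b^p\le\theta(n_h-t)+\gamma nJ(Z).$$

**Step 2: We prove that $a^p+\theta(t-|Z|)\le(a+2b)^p+\gamma nJ(Z)$.** This is clear if $|Z|\ge t$. Otherwise, take the point $x$ of Lemma 1(a) for $\nu=\nu_h$.

We have $Z(x)<\nu_h(x)\le P_h(x)$ and $|Z|<t\le N$. By integrality, the insertion of $x$ is admissible. Hence
$$\theta-\gamma J(Z)\le F(Z+\delta_x)-F(Z)\le\frac{(a+2b)^p-a^p}{t-|Z|}.$$
Multiplying by $t-|Z|\le n$ proves the claim.

**Step 3: We conclude.** Both $a$ and $b$ are at most $G^{1/p}$. Step 2 thus gives
$$J(Z)=a^p+\theta(t-|Z|)+\theta(\bar n-t)\le3^pG+\gamma nJ(Z)+\theta(\bar n-t).$$
Equivalently,
$$\big(1-(3^p+1)\gamma n\big)J(Z_h)\le3^p\big(F(\nu_h)+\theta(n_h-t)\big)+\theta(\bar n-t).$$
Average over $h$ with the weights $\lambda_h$. By (3), the right side becomes at most
$$6^pK(t)+(3^p+1)\,\theta(\bar n-t)\le6^pK_\theta,$$
which proves (4). For $p=2$ in a Hilbert space, the bound is $18K(t)+10\,\theta(\bar n-t)\le18K_\theta$.

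Finally, $M_\theta\le J(Z_h)$ for every $h$ by (2). Taking $\gamma=0$ proves the theorem. ∎

## B Proof of Theorem 2

Write $\kappa(t)=K(t)^{1/p}$.

**Step 1: We bound the cost of Grow.** Let $Z_r$ be a configuration of mass $r$, and let $Z_{r+1},\dots,Z_{r'}$ be obtained from it by greedy insertions. For each $u\in\{r+1,\dots,r'\}$ choose an integer *target* $t_u\in[u,N]$. Suppose that $\kappa(t_u)\le\kappa^*$ for all these $u$. We claim that
$$\Phi(Z_{r'})\le\max\{\Phi(Z_r),\,4p\kappa^*\}+11\sum_{u=r+1}^{r'}\frac{\kappa(t_u)}{t_u-u+1}. \tag{5}$$

Fix $u$, and put $\kappa=\kappa(t_u)$ and $\beta=1/(t_u-u+1)\le1$. By (3), some rational measure $\nu$ on the data points has mass $t_u$ and $\Phi(\nu)\le2\kappa$. Lemma 1(a) gives
$$F(Z_u)\le(1-\beta)\,\Phi(Z_{u-1})^p+\beta\,\big(\Phi(Z_{u-1})+4\kappa\big)^p.$$
Let $A\ge\max\{\Phi(Z_{u-1}),4p\kappa^*\}$. The right side is nondecreasing in $\Phi(Z_{u-1})$. Also $4(1+1/p)^{p-1}\le11$. By convexity,
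$$F(Z_u)\le A^p+4p\beta\kappa\,(A+4\kappa)^{p-1}\le A^p+11p\beta\kappa\,A^{p-1}\le(A+11\beta\kappa)^p.$$
Induction on $u$ proves (5).

We will also use the following bound, valid for $0<x\le w$, with the sum taken over integers $l$:
$$\sum_{x\le l\le w}\frac1l\le1+\log\frac wx. \tag{6}$$

**Step 2: We prove (a).** We may assume that $e<s$. Run Grow$(0,s-e)$ and use the target $s$ throughout. By (2), (5) and (6),
$$M(s-e)^{1/p}\le\Big(4p+11+11\log\frac s{e+1}\Big)\kappa(s).$$
This proves the bound with $s$ in the numerator. It also settles the case $K(s)=0$.

It remains to prove the bound with $z=\bar n-s$ in the numerator, when $K(s)>0$. If $z=0$, then every $n_k$ equals $s$ and Proposition 1 applies. So let $z>0$.

Choose any $\widetilde K\in[K(s),2^pK(s)]$ and put $\theta=\widetilde K/z$. Then $K_\theta\le K(s)+\theta z\le2\widetilde K$. Apply (4) with $(3^p+1)\gamma n=1/2$. It shows that Search returns a configuration $Z$ with $J(Z)\le4\cdot6^p\widetilde K$. Both terms of $J(Z)$ are nonnegative, so
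$$\Phi(Z)\le48\,\kappa(s),\qquad s-|Z|\le\bar n-|Z|\le4\cdot6^pz.$$

Run Grow$(Z,s-e)$. If $|Z|\ge s-e$, deletions do not increase $F$ and we are done. Otherwise, use the target $s$ throughout. Then (2), (5) and (6) give
$$\frac{M(s-e)^{1/p}}{\kappa(s)}\le48+4p+11\Big(1+\log4+p\log6+\log_+\frac z{e+1}\Big)\le100\Big(p+\log_+\frac z{e+1}\Big).$$

**Step 3: We construct the sequence in (b).** Let $Z_1,\dots,Z_N$ be produced by Grow$(0,N)$. After each insertion, update the optimal matching into each cloud along a shortest augmenting path. Every matched point of the cloud stays matched. The resulting Monge plans $X_s$ therefore use increasing sets of points, and $\langle C,X_s\rangle\le F(Z_s)$.

**Step 4: We identify the exceptional masses.** Fix $S$ and $\delta$. If $\kappa(s)=0$, then (5) with the target $s$ gives $F(Z_s)=0$. Divide the other masses into the intervals
$$I_i=\{s\in[S]:2^{i-1}<\kappa(s)\le2^i\},\qquad i\in\mathbb Z.$$
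For nonempty $I_i$, let $w_i$ be its cardinality and $b_i$ its largest element. Call $s$ *exceptional* if, for some such $i$,
$$1\le b_i-s+1<\delta w_i\qquad\text{or}\qquad1\le s-b_i<\delta w_i.$$
There are at most $2\delta\sum_iw_i\le2\delta S$ exceptional masses.

**Step 5: We bound the cost at the other masses.** Let $s\in I_j$ be non-exceptional. We choose a target for each insertion $u\le s$, and bound the sum in (5).

- If $\kappa(u)=0$, take $t_u=u$. These insertions contribute nothing.
- If $u\in I_j$, take $t_u=b_j$. The denominators lie between $b_j-s+1\ge\delta w_j$ and $w_j$. By (6), these insertions contribute at most $2^j(1+\log(1/\delta))$.
- If $u\in I_i$ with $i<j$ and $b_i-u+1\ge\delta2^{i-j}w_i$, take $t_u=b_i$. By (6), for each $i$ these insertions contribute at most $2^i(1+\log(2^{j-i}/\delta))$.
- For the remaining $u\in I_i$ with $i<j$, take $t_u=b_j$. There are at most $\delta2^{i-j}w_i$ of them, and each denominator is at least $s-b_i\ge\delta w_i$. For each $i$ they contribute at most $2^i$.

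The total is at most
$$\sum_{l\ge0}2^{j-l}\big(2+l\log2+\log(1/\delta)\big)\le2^j\big(6+2\log(1/\delta)\big).$$
Apply (5) with $r=0$ and $\kappa^*=2^j<2\kappa(s)$. This gives
$$\Phi(Z_s)\le\big(8p+132+44\log(1/\delta)\big)\kappa(s)\le140\big(p+\log(1/\delta)\big)\kappa(s).\qquad∎$$

## C Proof of Remaining Results

### C.1 Proof of Lemma 1

Steps 1 and 2 concern part (a), so there we assume $|\nu|>|Z|$.

**Step 1: We define the leftover measure.** Choose a common denominator $q$ for the weights of $\nu$. Split $Z$, $\nu$ and all the clouds into particles of mass $1/q$. By integrality, optimal transports can be taken to be injections between sets of particles. For a function $g$ on a set $E$ of particles, write $\|g\|_E=(q^{-1}\sum_E|g|^p)^{1/p}$.

Let $A$ and $B$ be the particles of $Z$ and $\nu$. Let $\pi:A\to B$ be an injection that minimizes $\|d(a,\pi a)\|_A$. Put $L=B\setminus\pi(A)$, and let $\rho$ be the measure formed by the particles of $L$. Then $|\rho|=|\nu|-|Z|$.

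Suppose that $\rho(x)>0$. Every particle of $A$ located at $x$ is then mapped to a particle located at $x$, since otherwise it could be reassigned to an unused one at zero cost. Hence
$$\rho(x)>0\quad\Longrightarrow\quad\nu(x)>Z(x). \tag{7}$$

**Step 2: We prove that $\Phi(Z+\rho)\le\Phi(Z)+2\Phi(\nu)$.** Fix a cloud $P$, with set of particles $Q$. Let $\tau:A\to Q$ and $\sigma:B\to Q$ be optimal injections.

Start from any $\omega_0\in L$. As long as $\sigma(\omega_{i-1})=\tau(a_i)$ for some $a_i\in A$, put $\omega_i=\pi(a_i)$. The partial map $\pi\tau^{-1}\sigma$ is injective and its image avoids $L$. These chains are therefore finite and pairwise disjoint.

Let $A'$ be the set of all the $a_i$ on all chains. The set of all the $\omega_i$ is then $B'=L\cup\pi(A')$. Put
$$\alpha=\|d(a,\tau a)\|_{A'},\qquad\beta=T(\nu,P)^{1/p}.$$

Define $\pi'(a_i)=\omega_{i-1}$ on $A'$, and $\pi'=\pi$ elsewhere. This map is injective, because it sends $A'$ injectively into $B'$, which is disjoint from $\pi(A\setminus A')$. Moreover, $\sigma(\pi'a)=\tau(a)$ for $a\in A'$. The optimality of $\pi$, the triangle inequality and Minkowski's inequality give
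$$\|d(a,\pi a)\|_{A'}\le\|d(a,\pi'a)\|_{A'}\le\alpha+\beta. \tag{8}$$

Now transport $Z+\rho$ into $P$ by
$$a\mapsto\tau(a)\ \ (a\in A\setminus A'),\qquad a\mapsto\sigma(\pi a)\ \ (a\in A'),\qquad\omega\mapsto\sigma(\omega)\ \ (\omega\in L).$$
The last two rules are jointly injective, with image $\sigma(B')$. If $\tau(a)\in\sigma(B')$, then $a\in A'$ by construction. So the whole map is injective.

By (8) and Minkowski's inequality, the last two rules together cost at most $(\alpha+2\beta)^p$. Thus
$$T(Z+\rho,P)\le T(Z,P)-\alpha^p+(\alpha+2\beta)^p\le\big(T(Z,P)^{1/p}+2\,T(\nu,P)^{1/p}\big)^p.$$
The second inequality holds because $(\alpha+2\beta)^p-\alpha^p$ is nondecreasing in $\alpha$, and $\alpha\le T(Z,P)^{1/p}$.

The measure $\rho$ is the same for all clouds. Minkowski's inequality with the weights $\lambda_k$ now proves the claim.

**Step 3: We pass from fractional changes to single points.** Fix one of the signs $\pm$. Let $\xi$ be a measure such that $Z\pm\xi$ is nonnegative and has mass at most $N$. We claim that
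$$F(Z\pm\xi)-F(Z)\ge\sum_{x:\,\xi(x)>0}\xi(x)\,\big[F(Z\pm\delta_x)-F(Z)\big]. \tag{9}$$

It suffices to prove this for $T(\cdot,P)$, where $P$ is one cloud. Form a network whose sources are the points in the supports of $Z$ and $\xi$. Each source has an uncapacitated arc, of cost $d^p$, to each of the unit masses of $P$. Each unit mass of $P$ has an arc of capacity one and cost zero to a sink.

Let $f$ be an integral optimal flow for the supply $Z$, and let $f'$ be an optimal flow for the supply $Z\pm\xi$. The difference $f'-f$ is a nonnegative combination of cycles and simple paths in the residual network of $f$. For the plus sign, the paths run from sources to the sink, and those starting at $x$ have total weight $\xi(x)$. For the minus sign, they run from the sink to sources, and those ending at $x$ have total weight $\xi(x)$.

The cycles have nonnegative cost, because $f$ is optimal. Every residual capacity is at least one, because $f$ is integral. Pushing a full unit along any one path associated with $x$ therefore gives a feasible flow for $Z\pm\delta_x$. So that path costs at least $T(Z\pm\delta_x,P)-T(Z,P)$. Summing over the decomposition proves (9).

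**Step 4: We conclude.** For (a), apply (9) with the plus sign and $\xi=\rho$. Some point $x$ in the support of $\rho$ satisfies
$$F(Z+\delta_x)-F(Z)\le\frac{F(Z+\rho)-F(Z)}{|\rho|}.$$
Step 2 and (7) give the statement.

For (b), apply (9) with the minus sign and $\xi=y$. Since $Z-y\le\nu$, we have $F(Z-y)\le F(\nu)$, and the statement follows. ∎

### C.2 Proof of Theorem 3

The lower bound is immediate. For the upper bound, let $R=K_\infty(s)$, and let $\nu$ be the first marginal of an optimal plan. Then $|\nu|=s$, and $\nu$ can be transported into each cloud over distances at most $R$. Fix such a transport for each cloud. We construct a configuration of mass at least $s$ that can be matched into each cloud over distances at most $35R$. Any $s$ of the resulting tuples have diameter at most $70R$.

**Step 1: We construct the configuration.** Choose a maximal set of *centers* in the support of $\nu$ with pairwise distances greater than $4R$. Assign each support point to a nearest center, which is within $4R$ of it. This divides the support into cells. Let $w_c$ be the mass of the cell of $c$, and put $w'_c=\max\{w_c,1\}$.

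Join two centers if their distance is at most $10R$. A data point that receives mass from the cell of $c$ is within $5R$ of $c$. Different connected components of this graph therefore use disjoint sets of points in each cloud, and we may treat them separately.

By Sekanina's theorem [19], the vertices of a connected graph can be ordered so that consecutive vertices are at graph distance at most three. Order the centers of a component as $c_1,\dots,c_g$ in this way, so that $d(c_i,c_{i+1})\le30R$. Let $S_i=w'_{c_1}+\dots+w'_{c_i}$, with $S_0=0$. Place $\lceil S_i\rceil-\lceil S_{i-1}\rceil$ points at $c_i$. Over all components, at least $s$ points are placed.

**Step 2: We adjust the transport into one cloud.** Fix a cloud and a component. Let $Q$ be the set of unit masses of the cloud that receive mass from this component.

For each center $c$, choose $q_c\in Q$ receiving mass from $c$ itself. Every source of $q_c$ is within $2R$ of $c$, and hence lies in the cell of $c$. If $w_c<1$, the load of $q_c$ is thus at most $w_c$, and we can send an additional mass $1-w_c$ from $c$ to $q_c$.

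The total load on $Q$ is now $S_g$. Since $|Q|$ is an integer, $\lceil S_g\rceil\le|Q|$. Distribute a further mass $\lceil S_g\rceil-S_g<1$ over the spare capacity of $Q$. Attribute each addition to a cell that already sends mass to the point concerned.

Let $\widetilde S_i$ be the total load attributed to the first $i$ cells. Then
$$S_i\le\widetilde S_i<S_i+1,\qquad\widetilde S_g=\lceil S_g\rceil,$$
and all the load attributed to $c_i$ lies within $5R$ of $c_i$.

**Step 3: We match the configuration.** For $y\in(0,\lceil S_g\rceil]$, define $i$ and $i'$ by
$$\lceil S_{i-1}\rceil<y\le\lceil S_i\rceil,\qquad\widetilde S_{i'-1}<y\le\widetilde S_{i'}.$$
Then $S_{i-1}<S_{i'}+1$ and $S_{i'-1}<S_i+1$. The sequence $(S_i)$ increases by at least one at each step, so $|i-i'|\le1$.

Send the mass indexed by $y$ from $c_i$ to the load attributed to $c_{i'}$. This is a fractional matching of the configuration into $Q$ over distances at most $30R+5R$. By the integrality of bipartite matchings, there is an integral one. ∎

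### C.3 Proof of Proposition 2

**Part 1.** Run Search with $\gamma=\eta/((3^p+1)n)$. The guarantee is (4). Each move is found by solving $O(mn)$ assignment problems, and it multiplies $J$ by less than $1-\gamma$. All values of $J$ are rational numbers of polynomial length, and the search stops if $J=0$. The number of moves is therefore polynomial in $1/\gamma$ and the input length.

**Part 2.** For Theorem 2(a), let $\widetilde K$ be the minimum of $F(\nu)$ over measures of mass $s$ on the data points. This is a linear program of polynomial size, and $K(s)\le\widetilde K\le2^pK(s)$ by (2) and (3). Carry out the constructions of Step 2 in Appendix B, and keep the configuration with the smallest value of $F$.

For Theorem 3, try the distances between data points in increasing order. Use linear programming to find the least $R$ for which some $\nu\le P_1$ of mass $s$ can be transported into every cloud over distances at most $R$. Then $R\le K_\infty(s)$. The construction of Appendix C.2 uses only this property of $\nu$, and it takes polynomial time.

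**Part 3.** Before each insertion, compute for each cloud $P_k$ the residual distance $h_k(i)$ from its $i$-th point to the sink. This takes $O(n^2)$ operations per cloud by Dijkstra's algorithm, with the previous distances as potentials [1]. For every candidate $x$,
$$F(Z+\delta_x)-F(Z)=\sum_k\lambda_k\min_{i\in[n_k]}\big\{d(x,x_{k,i})^p+h_k(i)\big\}.$$
Evaluating this at the at most $mn$ data points takes $O(m^2n^2)$ operations. There are at most $n$ insertions, which gives $O(m^2n^3)$ operations in total. ∎
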